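\documentclass{siamart190516}
\usepackage{amssymb,amsmath}
\newsiamthm{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\EE}{\mathbb{E}}

\title{Damped monolithic V-cycles are uniform GMRES preconditioners for Runge-Kutta Jacobians of uniformly parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method for a fully implicit Runge-Kutta step has a different Jacobian in each stage, so diagonalizing the Butcher matrix no longer decouples the system. We prove that the monolithic Galerkin V-cycle is still a uniform preconditioner. We assume a diagonal stability condition on the Butcher matrix, stage Jacobians that after a shift are uniformly coercive and bounded relative to one symmetric form, overlap and strengthened Cauchy-Schwarz conditions on the hierarchy, and damping below a threshold set by the constants in these conditions. If the cycle converges uniformly for backward Euler applied to the symmetric form, then GMRES converges in an energy norm at a rate independent of the mesh, the time step and the number of stages. One smoothing step suffices, and the Jacobians need not be symmetric or close to one another. We verify the hypotheses for Gauss-Legendre and RadauIIA methods with bounded measurable coefficients, under a mesh- and stage-independent bound on the time step, for Lagrange elements on Lipschitz polyhedra and for edge and face elements on convex ones. An algebraic example for RadauIIA with four or more stages shows that Krylov acceleration cannot be dropped from the general theorem.
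\end{abstract}

\section{Introduction}
Fully implicit Runge-Kutta methods, such as the Gauss-Legendre and RadauIIA families, reach any order without giving up A-stability~\cite{HW}. Applied to a finite element discretization, they require the solution of a system coupling all $s$ stages. \emph{Monolithic} multigrid treats this system directly. It coarsens in space only, and its smoother solves for all stages on a small patch at once. The idea goes back to~\cite{VV,BVV}, and it is now used inside Newton-Krylov methods for demanding nonlinear problems~\cite{AMF,AK}.

The theory covers much less. Kirby~\cite{Kirby} showed that, for linear autonomous problems, the eigenvectors of the Butcher matrix split the method into single-stage methods with complex time steps. This identifies the spectral radius. It leaves open whether those single-stage methods converge uniformly, and the resulting norm bounds contain the condition number of the eigenvectors, which is observed to grow exponentially with $s$. For nonlinear problems the splitting does not exist. Kirby conjectured that single-stage convergence, if suitably uniform over the stage Jacobians, would still carry over. The recent study~\cite{AK} notes that the available theory does not establish convergence for its nonlinear systems.

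Related results use structure that a Newton system lacks, or concern other algorithms. The analyses of multigrid waveform relaxation~\cite{LO} and space-time multigrid~\cite{GN} transform in time and need time-independent coefficients. The robust solvers of~\cite{Smears,NS} use symmetric reformulations for self-adjoint spatial operators. Block preconditioners appear in~\cite{SKP} and, with field-of-values bounds whose constants involve the tableau, in~\cite{HLR}. Classical multigrid and Schwarz theory for nonsymmetric problems~\cite{BKP,CW} treats the nonsymmetric part as a lower-order term resolved by the coarse mesh. A time derivative is not such a term.

Here we prove a form of Kirby's conjecture for uniformly parabolic problems, and we prove it uniformly in the number of stages (Theorem~\ref{thm:main}). We require a diagonal stability condition on the tableau, stage Jacobians that after a shift are coercive and bounded relative to one symmetric form, overlap and strengthened Cauchy-Schwarz conditions, and sufficiently strong, fixed damping. Then uniform convergence of the V-cycle for \emph{backward Euler with real time steps} implies uniform convergence of GMRES, in an energy norm, for the stage-coupled Jacobian. Additive and multiplicative smoothers are both allowed, and one smoothing step is enough. We know of no earlier convergence bound for the monolithic V-cycle that is uniform in $s$ and permits stage-dependent Jacobians. We also show that the conjecture is false, at the algebraic level, if it is read as a statement about the stationary iteration (Theorem~\ref{thm:counter}).

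The proof has two main parts. First, we replace diagonalization by a \emph{dilation}: the Runge-Kutta step becomes a diagonal block of an infinite triangular system whose time derivative is a normal operator. Every operation in the V-cycle preserves the triangular structure, whatever the Jacobians are. Second, for normal time derivatives we compare the V-cycle with the symmetric backward Euler cycle. This is not a small perturbation of an additive method, since the mass matrix couples arbitrarily many coarse levels at full strength. A change of phase in time makes the mass terms of the two cycles agree exactly, and an energy estimate controls the rest.

Several tools are borrowed. The dilation is that of Sz.-Nagy, in Sch\"affer's matrix form~\cite{Schaffer,NF}. Rotating test functions to gain coercivity is a version of Kaplan's Hilbert transform argument~\cite{Kaplan}; see also~\cite{SZ,LR}. Writing a cycle as a triangular solve on the product of the subspaces follows~\cite{Griebel,XZ}, and passing from resolvent bounds to polynomial bounds is standard~\cite{Nevanlinna}.

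Section~\ref{sec:setting} introduces the Newton systems. Section~\ref{sec:cycle} formulates the cycle and analyzes it for normal time derivatives. Section~\ref{sec:mg} proves the main theorem and gives the counterexample. We verify the hypotheses for nonlinear heat and eddy current equations in Section~\ref{sec:apps}, and Section~\ref{sec:conc} discusses what remains open.

\section{Problem setting}
\label{sec:setting}
Let $V$ be a finite element space with mass inner product $m$, and consider
\[
 m(u_t,v)+\mathcal{N}(t;u,v)=0,\qquad v\in V.
\]
For a Runge-Kutta method with invertible Butcher matrix $A$, weights $b_i$ and nodes $c_i$, the stage values satisfy
\[
 \sum_{l=1}^s\big((\Delta t A)^{-1}\big)_{il}\,m(U_l-u^n,v)+\mathcal{N}(t^n+c_i\Delta t;U_i,v)=0,\qquad 1\le i\le s.
\]
Let $j_i$ be the linearization of $\mathcal N$ at the current approximation of $U_i$. If $M$ and $K_i$ are the matrices of $m$ and $j_i$, a Newton step has the matrix
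\begin{equation}
\label{eq:jac}
 (\Delta t A)^{-1}\otimes M+\diag(K_1,\dots,K_s).
\end{equation}
A linear problem with time-dependent coefficients leads to the same matrix.

We complexify all spaces. Forms are linear in the first argument and antilinear in the second, functionals are antilinear, and $b^*(u,v)=\overline{b(v,u)}$. We fix a second inner product $k$ on $V$, typically the $H^1$ inner product, and a shift $\mu\ge0$, and we put
\[
 D=(\Delta tA)^{-1}-\mu I,\qquad a_i=j_i+\mu m.
\]
An operator is \emph{accretive} if its Hermitian part is nonnegative. Our first two assumptions are the following.
\begin{itemize}
\item[(A1)] There are weights $w_i>0$ such that $D$ is accretive on $T=\mathbb{C}^s$ with the inner product $\sum_i w_i\xi_i\bar\eta_i$.
\item[(A2)] There are $0<\alpha\le1\le\beta$ such that, for all $i$ and all $u,v\in V$,
\[
 \re a_i(v,v)\ge\alpha\|v\|_k^2,\qquad |a_i(u,v)|\le\beta\|u\|_k\|v\|_k .
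\]
\end{itemize}
We extend $m$ and $k$ to $T\otimes V=V^s$ as tensor product inner products, and operators on $T$ act on the first factor. With its rows scaled by the $w_i$, the matrix~\eqref{eq:jac} represents
\begin{equation}
\label{eq:B}
 B(u,v)=m(Du,v)+a(u,v),\qquad a(u,v)=\sum_{i=1}^s w_i\,a_i(u_i,v_i).
\end{equation}
We measure errors in the norm
\begin{equation}
\label{eq:norm}
 \tn{u}^2=\|D^{1/2}u\|_m^2+\|u\|_k^2,
\end{equation}
where $D^{1/2}$ is the principal square root of the $s\times s$ matrix $D$. This is a discrete version of the parabolic energy norm with half a derivative in time.

The next result is classical~\cite[Section IV.14]{HW}. We include the proof because one of its identities is used later.

\begin{proposition}
\label{prop:rk}
Assumption {\rm(A1)} holds in each of the following cases, for every $s$:
\begin{enumerate}
\item the method is algebraically stable with all $b_i>0$, and $\mu=0$;
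\item the method is RadauIIA and $\mu\Delta t\le1/2$;
\item the method is Gauss-Legendre and $\mu\Delta t\le2$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case $A$, and hence $A^{-1}$, is accretive for $w_i=b_i$. In the others, let $\xi\in\mathbb R^s$, and let $p$ be the polynomial of degree at most $s$ with $p(0)=0$ and $p(c_i)=\xi_i$. Then $(A^{-1}\xi)_i=p'(c_i)$. For RadauIIA take $w_i=b_i/c_i$. Exactness of the quadrature and integration by parts give
\begin{equation}
\label{eq:radau}
 \sum_i w_i\xi_i(A^{-1}\xi)_i=\int_0^1\frac{pp'}{t}\,dt=\frac{\xi_s^2}{2}+\sum_i\frac{w_i\xi_i^2}{2c_i}\ge\frac12\sum_iw_i\xi_i^2.
\end{equation}
For Gauss-Legendre take $w_i=b_i(1-c_i)/c_i$. The left side is then
\[
 \int_0^1(t^{-1}-1)pp'\,dt=\sum_i\frac{w_i\xi_i^2}{2c_i(1-c_i)}\ge2\sum_iw_i\xi_i^2 .
\]
Complex vectors are handled by taking real and imaginary parts.
\end{proof}

\section{Monolithic V-cycles}
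\label{sec:cycle}
\subsection{Method formulation}
Let $V_0\subset V_1\subset\dots\subset V_J=V$. We are given a finite list of \emph{patch} spaces $V_\gamma$, each with a level $\ell(\gamma)\in\{1,\dots,J\}$ and $V_\gamma\subset V_{\ell(\gamma)}$. The list is partitioned into an ordered sequence of \emph{groups}. Each group lies on one level, and groups on finer levels come first.

To solve $B(u,\cdot)=f$, a \emph{visit} to a group computes, for each of its patches, the $e_\gamma\in T\otimes V_\gamma$ with
\[
 B(e_\gamma,v)=f(v)-B(u,v),\qquad v\in T\otimes V_\gamma,
\]
and then replaces $u$ by $u+\omega\sum_\gamma e_\gamma$. Here $\omega>0$ is the damping parameter. The V-cycle visits the groups in order, performs an exact, undamped correction on $T\otimes V_0$, and visits the groups in reverse order.

One group per level gives the stage-coupled additive Schwarz smoother of~\cite{Kirby}. One patch or one color per group gives multiplicative smoothers. Repeating the groups of a level gives several smoothing steps. We write $\cC f$ for the result of one cycle started from zero. The preconditioned operator is $\cP u=\cC B(u,\cdot)$, and the iteration matrix is $I-\cP$.

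For a family $x=(x_\gamma)$ with $x_\gamma\in V_\gamma$ or $x_\gamma\in T\otimes V_\gamma$, and an inner product $b$, put
\[
 x_\ell=\sum_{\ell(\gamma)=\ell}x_\gamma,\qquad \Sigma x=\sum_\gamma x_\gamma,\qquad
 [x]_{b,\ell}^2=\sum_{\ell(\gamma)=\ell}\|x_\gamma\|_b^2,\qquad [x]_b^2=\sum_{\ell=1}^J[x]_{b,\ell}^2 .
\]
The remaining assumptions involve a single stage only, so in them $x_\gamma,y_\gamma\in V_\gamma$. Two patches \emph{interact} unless $m$, $k$, and all $a_i$ and $a_i^*$ vanish on $V_\gamma\times V_{\gamma'}$. There are constants $N,\Gamma\ge1$ and $0<\theta<1$ for which the following hold.
\begin{itemize}
\item[(A3)] Each patch interacts with at most $N$ patches of its own level, itself included.
\item[(A4)] For $b=k$, $b=a_i$ and $b=a_i^*$,
\[
 \Big|\sum_{\ell<\ell'}b(x_\ell,y_{\ell'})\Big|\le\Gamma[x]_k[y]_k .
\]
\item[(A5)] There are $h_\ell>0$ such that $h_\ell\|v\|_k\le\|v\|_m$ on every patch of level $\ell$, and for $\ell<\ell'$,
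\[
 |m(x_\ell,y_{\ell'})|\le\Gamma\theta^{\ell'-\ell}[x]_{m,\ell}\big([y]_{m,\ell'}+h_\ell[y]_{k,\ell'}\big).
\]
\end{itemize}
Finally, let $G_\lambda=\lambda m+k$ on $V$. This is the backward Euler form for $k$ with time step $1/\lambda$. Let $\cC_\lambda$ be its V-cycle, with the same patches, groups and damping.
\begin{itemize}
\item[(A6)] There is $\rho<1$ such that $\|I-\cC_\lambda G_\lambda\|_{G_\lambda}\le\rho$ for all $\lambda\ge0$.
\end{itemize}
Post-smoothing is the $G_\lambda$-adjoint of pre-smoothing, and the coarse correction is an orthogonal projection. Hence $I-\cC_\lambda G_\lambda$ is self-adjoint and nonnegative, and (A6) is equivalent to
\begin{equation}
\label{eq:single}
 (1-\rho)G_\lambda^{-1}\le\cC_\lambda\le G_\lambda^{-1}.
\end{equation}
In Sections~\ref{sec:cycle} and~\ref{sec:mg}, $C$ denotes a constant depending only on $\alpha,\beta,N,\Gamma,\theta$.

\subsection{Analysis}
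\label{sec:normal}
Write $\gamma\prec\gamma'$, $\gamma\sim\gamma'$ or $\gamma\succ\gamma'$ according as the group of $\gamma$ precedes, equals or follows that of $\gamma'$. For a form $b$ on $T\otimes V$ define
\[
 \hat b(x,y)=\sum_\gamma b(x_\gamma,y_\gamma),\qquad b^\prec(x,y)=\sum_{\gamma\prec\gamma'}b(x_\gamma,y_{\gamma'}),
\]
and similarly $b^\sim$ and $b^\succ$. Thus $b^\prec+b^\sim+b^\succ=b(\Sigma\,\cdot,\Sigma\,\cdot)$.

\begin{definition}
The form $b$ is \emph{$\kappa$-admissible} if $|b(u,v)|\le\kappa\|u\|_k\|v\|_k$ and each of $|b^\prec(x,y)|$, $|b^\sim(x,y)|$, $|b^\succ(x,y)|$ is at most $\kappa[x]_k[y]_k$.
\end{definition}

Fix $\kappa=\Gamma+N\beta$. The form $a$ in~\eqref{eq:B} is $\kappa$-admissible. Indeed, (A4) bounds the pairs on different levels, (A2) and (A3) bound those on the same level, and we sum over the stages by Cauchy-Schwarz. In the same way, $k$ is $\kappa$-admissible for every Hilbert space $T$. Admissibility is preserved by taking adjoints and by applying a unitary operator of $T$ to either argument.

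In the rest of this subsection, $T$ is any separable Hilbert space and $D$ is a bounded, accretive, \emph{normal} operator on $T$. We take $B(u,v)=m(Du,v)+a(u,v)$, where $a$ is any $\kappa$-admissible form with $\re a(v,v)\ge\alpha\|v\|_k^2$. No commutation between $a$ and $D$ is assumed. Our reference inner product is
\[
 G(u,v)=m(|D|u,v)+k(u,v).
\]
Unlabeled norms $\|\cdot\|$ and $[\cdot]$ refer to $G$, and $\|\cdot\|_*$ is the dual norm.

\begin{lemma}
\label{lem:rot}
Without changing $\cP$ or $G$, we may assume that
\begin{equation}
\label{eq:rot}
 B(u,v)=G(Eu,v)+r(u,v),\qquad \re B(v,v)\ge\delta\|v\|^2,\qquad |B(u,v)|\le\kappa\|u\|\|v\|,
\end{equation}
where $\delta=\alpha/(\pi\kappa)$, $E$ is a unitary operator on $T$ commuting with $|D|$, and $r$ is $2\kappa$-admissible. The adjoint $B^*$ has the same properties.
\end{lemma}
\begin{proof}
Write $D=|D|e^{i\varphi}$, where $\varphi$ is self-adjoint, commutes with $|D|$, and satisfies $\|\varphi\|\le\pi/2$. Put $\Theta=e^{i\delta\varphi}$ and $E=e^{i(1-\delta)\varphi}$. Since $\Theta$ maps $T\otimes V_0$ and each $T\otimes V_\gamma$ onto itself, replacing the test function $v$ by $\Theta v$ changes none of the corrections in the cycle. The new form is
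\[
 B(u,\Theta v)=m(|D|Eu,v)+a(u,\Theta v).
\]
The Hermitian part of $|D|E$ is at least $\sin(\delta\pi/2)|D|\ge\delta|D|$. Also $\|\Theta-I\|\le\delta\pi/2$, so
\[
 \re a(v,\Theta v)\ge(\alpha-\kappa\delta\pi/2)\|v\|_k^2=\tfrac{\alpha}{2}\|v\|_k^2\ge\delta\|v\|_k^2 .
\]
This gives~\eqref{eq:rot} with $r(u,v)=a(u,\Theta v)-k(Eu,v)$. For the adjoint, use $E^*$ and $r^*$.
\end{proof}

Let $y=(y_\gamma)$ be the damped pre-smoothing corrections in the cycle for $(B,f)$, and let $y_0$ be the coarse correction. They are characterized by
\begin{align}
 \omega^{-1}\hat B(y,z)+B^\prec(y,z)&=f(\Sigma z)&&\text{for all families }z,\label{eq:pre}\\
 B(y_0+\Sigma y,v)&=f(v)&&\text{for all }v\in T\otimes V_0.\label{eq:coarse}
\end{align}

\begin{lemma}
\label{lem:id}
Let $y^*,y_0^*$ be the corresponding corrections for $(B^*,g)$. Then
\begin{equation}
\label{eq:id}
 \overline{g(\cC f)}=2\omega^{-1}\hat B(y,y^*)-B^\sim(y,y^*)+B(y_0,y_0^*).
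\end{equation}
\end{lemma}
\begin{proof}
We have $\cC f=\Sigma y+y_0+\Sigma y'$, where the post-smoothing corrections satisfy
\[
 \omega^{-1}\hat B(y',z)+B^\succ(y',z)=f(\Sigma z)-B(\Sigma y+y_0,\Sigma z).
\]
Conjugating~\eqref{eq:pre} for $(B^*,g)$ gives $\overline{g(\Sigma z)}=\omega^{-1}\hat B(z,y^*)+B^\succ(z,y^*)$. Taking $z=y$ and $z=y'$, and then using~\eqref{eq:pre}, we find
\begin{align*}
 \overline{g(\Sigma y)}&=\omega^{-1}\hat B(y,y^*)+B^\succ(y,y^*),\\
 \overline{g(\Sigma y')}&=\omega^{-1}\hat B(y,y^*)+B^\prec(y,y^*)-B(\Sigma y+y_0,\Sigma y^*).
\end{align*}
Equation~\eqref{eq:coarse} for $(B^*,g)$ gives $\overline{g(y_0)}=B(y_0,y_0^*+\Sigma y^*)$. Add the three identities.
\end{proof}

Let $\cC_G$ be the cycle for $G$, and let $\Phi f=(y^G,y_0^G)$ be its pre-smoothing and coarse corrections. On such pairs we use the Hilbert norm
\[
 \|(x,v)\|_\omega^2=2\omega^{-1}[x]^2+\|v\|^2 .
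\]
From now on $\omega\le1/N$. By (A3), $0\le G^\sim(x,x)\le N[x]^2$, so~\eqref{eq:id} applied to $G$ yields
\begin{equation}
\label{eq:energy}
 \tfrac12\|\Phi f\|_\omega^2\le f(\cC_Gf)\le\|\Phi f\|_\omega^2 .
\end{equation}
By the spectral theorem, we may identify $T$ with an $L^2$ space on which $|D|$ is multiplication by a bounded function $\lambda\ge0$. Then $\cC_G$ acts pointwise as $\cC_\lambda$. Integrating~\eqref{eq:single} and using~\eqref{eq:energy} gives
\begin{equation}
\label{eq:Phi}
 (1-\rho)\|f\|_*^2\le\|\Phi f\|_\omega^2\le2\|f\|_*^2 .
\end{equation}

Define $S$ by $\hat G(Sx,z)=\hat B(x,z)$, and define $S_0$ on $T\otimes V_0$ by $G(S_0u,v)=B(u,v)$. Up to the factor $\omega$, the family $Sy$ represents the patch residuals met during pre-smoothing, and $S_0y_0$ represents the coarse residual. The central estimate says that these are close to the residuals of the symmetric cycle, however many levels there are.

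\begin{lemma}
\label{lem:compare}
There is $\omega_1\in(0,1/N]$, depending only on $\alpha,\beta,N,\Gamma,\theta$, such that for $\omega\le\omega_1$,
\[
 [y]+\omega^{-1/2}[Sy-y^G]+\|S_0y_0-y_0^G\|\le C[y^G].
\]
\end{lemma}
\begin{proof}
Define the family $x$ by $\hat G(x,z)=\hat r(y,z)$ for all $z$. Then $Sy=Ey+x$.

\emph{Step 1: bounds for $x$.} Test this equation on level $\ell$ with $x$ and with $|D|x$. The first choice gives $[x]_{G,\ell}\le2\kappa[y]_{k,\ell}$. The second, with the inverse inequality in (A5), gives
\[
 [|D|x]_{m,\ell}^2\le2\kappa[y]_{k,\ell}[|D|x]_{k,\ell}\le2\kappa h_\ell^{-1}[y]_{k,\ell}[|D|x]_{m,\ell}.
\]
Thus $h_\ell[|D|x]_{m,\ell}\le2\kappa[y]_{k,\ell}$. Now apply (A5) pointwise in the spectral representation of $|D|$ and use Cauchy-Schwarz. For $\ell<\ell'$ and any family $z$,
\begin{align*}
 |m(|D|x_\ell,z_{\ell'})|
 &\le\Gamma\theta^{\ell'-\ell}\big([|D|^{1/2}x]_{m,\ell}[|D|^{1/2}z]_{m,\ell'}+h_\ell[|D|x]_{m,\ell}[z]_{k,\ell'}\big)\\
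 &\le C\theta^{\ell'-\ell}[y]_{k,\ell}[z]_{G,\ell'} .
\end{align*}
The sum of these terms over $\ell<\ell'$ is at most $C[y][z]$. The rest of $G^\succ(x,z)$ consists of mass terms within a level and of $k^\succ(x,z)$. These are bounded by (A3) and by admissibility. Therefore
\begin{equation}
\label{eq:x}
 |G^\succ(x,z)|\le C[y][z],\qquad \|\Sigma x\|^2=G^\sim(x,x)+2\re G^\succ(x,x)\le C[y]^2 .
\end{equation}

\emph{Step 2: an energy estimate.} Put $d=Sy-y^G$, so that $Ey-y^G=d-x$. Subtracting~\eqref{eq:pre} for $G$ from~\eqref{eq:pre} for $B$, and using~\eqref{eq:rot}, we obtain
\[
 \omega^{-1}\hat G(d,z)+G^\prec(d,z)=G^\prec(x,z)-r^\prec(y,z).
\]
Take $z=d$. Since $2\re G^\prec(d,d)=\|\Sigma d\|^2-G^\sim(d,d)$ and $\omega N\le1$, the real part of the left side is at least $\frac12(\omega^{-1}[d]^2+\|\Sigma d\|^2)$. On the right, write
\[
 G^\prec(x,d)=G(\Sigma x,\Sigma d)-G^\sim(x,d)-G^\succ(x,d).
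\]
By~\eqref{eq:x} and the admissibility of $r$, the right side has modulus at most $C[y]([d]+\|\Sigma d\|)$. As $\omega\le1$, it follows that
\begin{equation}
\label{eq:d}
 \omega^{-1/2}[d]+\|\Sigma d\|\le C[y].
\end{equation}
Coercivity gives $\delta[y]\le[Sy]\le[y^G]+C\omega^{1/2}[y]$. For small enough $\omega_1$ we conclude that $[y]\le2\delta^{-1}[y^G]$.

\emph{Step 3: the coarse level.} Subtracting the two versions of~\eqref{eq:coarse} gives
\[
 G(S_0y_0-y_0^G,v)=-G(\Sigma d-\Sigma x,v)-r(\Sigma y,v),\qquad v\in T\otimes V_0 .
\]
Admissibility of $k$ implies $\|\Sigma y\|_k\le C[y]$. With~\eqref{eq:x} and~\eqref{eq:d}, this gives $\|S_0y_0-y_0^G\|\le C[y]$.
\end{proof}

\begin{proposition}
\label{prop:normal}
Assume {\rm(A3)--(A5)} and let $D$ and $a$ be as in this subsection. There is $\omega_0>0$, depending only on $\alpha,\beta,N,\Gamma,\theta$, such that if $\omega\le\omega_0$ and {\rm(A6)} holds, then
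\[
 \|\cP\|\le C,\qquad \|(t+\cP)^{-1}\|\le\frac{C}{1-\rho}\quad\text{for all }t\ge0 .
\]
\end{proposition}
\begin{proof}
Let $\mathcal S=S\oplus S_0$, $Y=(y,y_0)$ and $Y^*=(y^*,y_0^*)$. By~\eqref{eq:rot},
\[
 \|\mathcal S^{-1}\|_\omega\le\delta^{-1},\qquad \re(\mathcal S^{-1}X,X)_\omega\ge\delta\kappa^{-2}\|X\|_\omega^2 .
\]
Since $[y^G]\le\omega^{1/2}\|\Phi f\|_\omega$, Lemma~\ref{lem:compare} applied to $(B,f)$ and $(B^*,g)$ gives
\[
 \|\mathcal SY-\Phi f\|_\omega\le C\omega^{1/2}\|\Phi f\|_\omega,\qquad
 \|\mathcal S^*Y^*-\Phi g\|_\omega\le C\omega^{1/2}\|\Phi g\|_\omega .
\]
It also gives $|B^\sim(y,y^*)|\le C[y][y^*]\le C\omega\|\Phi f\|_\omega\|\Phi g\|_\omega$. The other two terms in~\eqref{eq:id} add up to $(\mathcal SY,Y^*)_\omega=(\mathcal S^{-1}(\mathcal SY),\mathcal S^*Y^*)_\omega$. Hence
\[
 \big|\overline{g(\cC f)}-(\mathcal S^{-1}\Phi f,\Phi g)_\omega\big|\le C\omega^{1/2}\|\Phi f\|_\omega\|\Phi g\|_\omega .
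\]
Choose $\omega_0\le\omega_1$ so that this last $C\omega_0^{1/2}$ is at most $\delta\kappa^{-2}/2$. Then~\eqref{eq:Phi} yields
\[
 \|\cC f\|\le C\|f\|_*,\qquad \re f(\cC f)\ge\tfrac12\delta\kappa^{-2}(1-\rho)\|f\|_*^2 .
\]
Thus $\|\cP\|\le C$. By Lax-Milgram, $\cC^{-1}$ exists and has norm at most $C/(1-\rho)$, and as a form it has nonnegative real part. So $t\cC^{-1}+B$ is coercive with constant $\delta$ for every $t\ge0$, and $(t+\cP)^{-1}=(t\cC^{-1}+B)^{-1}\cC^{-1}$ satisfies the stated bound.
\end{proof}

\section{Monolithic multigrid for Runge-Kutta Jacobians}
\label{sec:mg}
\subsection{Dilating the Butcher matrix}
We return to $T=\mathbb C^s$, where $D$ is in general far from normal. Let $\tilde T=\ell^2(\mathbb Z;T)$, and denote the blocks of a vector by $u^{(n)}$. Call a bounded operator on $\tilde T$ or $\tilde T\otimes V$ \emph{causal} if it is block lower triangular. Causal operators form a norm-closed algebra, on which taking the central diagonal block, $X\mapsto X_{00}$, is continuous and multiplicative.

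\begin{lemma}
\label{lem:dil}
Suppose the Hermitian part of $D$ is positive definite. There is a causal, normal, accretive operator $\tilde D$ on $\tilde T$ with $\tilde D_{00}=D$ and the following property. If $G=m(|\tilde D|\,\cdot,\cdot)+k$, then every causal $X$ on $\tilde T\otimes V$ satisfies
\[
 \tn{X_{00}}\le\sqrt2\,\|X\|_G .
\]
\end{lemma}
\begin{proof}
For large $R$, the matrix $Z=I-D/R$ has norm less than one on $T$. Define $U$ by $(U\xi)^{(n)}=\xi^{(n-1)}$ for $n\ne0,1$, and
\[
 \begin{bmatrix}(U\xi)^{(0)}\\(U\xi)^{(1)}\end{bmatrix}
 =\begin{bmatrix}Z&(I-ZZ^*)^{1/2}\\(I-Z^*Z)^{1/2}&-Z^*\end{bmatrix}
 \begin{bmatrix}\xi^{(0)}\\ \xi^{(-1)}\end{bmatrix}.
\]
The block matrix is unitary, so $U$ is unitary and causal with $U_{00}=Z$. Put $\tilde D=R(I-U)$. For $\tau>0$, the functions $(R(1-\zeta))^{1/2}$ and $((R(1-\zeta))^{1/2}+\tau)^{-1}$ are uniform limits of polynomials on the closed unit disk. Hence $\tilde D^{1/2}$ and $(\tilde D^{1/2}+\tau)^{-1}$ are causal, with central blocks $D^{1/2}$ and $(D^{1/2}+\tau)^{-1}$.

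By normality, $\|\tilde v\|_G^2=\|\tilde D^{1/2}\tilde v\|_m^2+\|\tilde v\|_k^2$. If $\tilde v$ is supported in $n\ge0$, causality therefore gives
\begin{equation}
\label{eq:restrict}
 \tn{\tilde v^{(0)}}\le\|\tilde v\|_G .
\end{equation}
Conversely, let $\psi_l$ be an $m$-orthonormal, $k$-orthogonal basis of $V$, with $\|\psi_l\|_k=\tau_l$. Given $u=\sum_l\xi_l\otimes\psi_l$, set
\[
 \tilde u=\sum_l\tilde\xi_l\otimes\psi_l,\qquad \tilde\xi_l=(\tilde D^{1/2}+\tau_l)^{-1}\iota\,(D^{1/2}+\tau_l)\xi_l,
\]
where $\iota$ injects $T$ into block zero. Then $\tilde u$ is supported in $n\ge0$ and $\tilde u^{(0)}=u$. Since $\tilde D^{1/2}$ is accretive,
\[
 \|\tilde D^{1/2}\tilde\xi_l\|^2+\tau_l^2\|\tilde\xi_l\|^2\le\|(\tilde D^{1/2}+\tau_l)\tilde\xi_l\|^2
 =\|(D^{1/2}+\tau_l)\xi_l\|^2\le2\|D^{1/2}\xi_l\|^2+2\tau_l^2\|\xi_l\|^2 .
\]
So $\|\tilde u\|_G\le\sqrt2\,\tn{u}$. Now apply~\eqref{eq:restrict} to $\tilde v=X\tilde u$, whose central block is $X_{00}u$.
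\end{proof}

\begin{theorem}
\label{thm:main}
Assume {\rm(A1)--(A5)}. There are $\omega_0>0$ and $C$, depending only on $\alpha,\beta,N,\Gamma,\theta$, with the following property. If $0<\omega\le\omega_0$ and {\rm(A6)} holds, then the monolithic V-cycle for~\eqref{eq:jac} satisfies
\begin{equation}
\label{eq:cond}
 \tn{\cP}\le C,\qquad \tn{\cP^{-1}}\le\frac C{1-\rho}.
\end{equation}
Moreover, there are $C_*$ and $q<1$, depending only on these five constants and $\rho$, such that left-preconditioned GMRES in the norm~\eqref{eq:norm} satisfies
\begin{equation}
\label{eq:gmres}
 \tn{u-u_n}\le C_*q^n\,\tn{u-u_0},\qquad n\ge0,
\end{equation}
where $u$ is the solution and $u_n$ are the iterates. In particular, the bounds have no further dependence on $V$, $J$, $\Delta t$, $s$, the tableau, or the variation of the Jacobians between stages.
\end{theorem}
\begin{proof}
We prove~\eqref{eq:cond} and construct polynomials $p_n$ of degree at most $n$, depending only on the stated constants, with $p_n(0)=1$ and $\tn{p_n(\cP)}\le C'q^n$. GMRES minimizes $\tn{\cP(u-u_n)}$, so these facts imply~\eqref{eq:gmres}. We may assume that $D$ has positive definite Hermitian part. Otherwise replace it by $D+\varepsilon I$ and let $\varepsilon\downarrow0$, since both $\cP$ and the norm~\eqref{eq:norm} converge.

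Take $\tilde D$ from Lemma~\ref{lem:dil} and define, on $\tilde T\otimes V$,
\[
 \tilde B(u,v)=m(\tilde Du,v)+\tilde a(u,v),\qquad
 \tilde a(u,v)=a(u^{(0)},v^{(0)})+\sum_{n\ne0}k(u^{(n)},v^{(n)}).
\]
The form $\tilde a$ is $\kappa$-admissible and coercive with constant $\alpha$. Thus Proposition~\ref{prop:normal} applies to the preconditioned operator $\tilde\cP$ of $\tilde B$.

We claim that $\tilde\cP$ is causal with $\tilde\cP_{00}=\cP$. For a subspace $F\subset V$, let $\tilde B_F$ represent $\tilde B$ on $\tilde T\otimes F$ in the inner product $k$. This operator is causal and coercive, and its central block represents $B$ on $T\otimes F$. For small $\tau>0$ its inverse is the norm-convergent series $\tau\sum_{n\ge0}(I-\tau\tilde B_F)^n$, so it too is causal. The correction on $F$ is $\tilde B_F^{-1}(I\otimes Q_F)\tilde B_V$ applied to the error, where $Q_F$ is the $k$-orthogonal projection onto $F$. Since $\tilde\cP$ is a fixed polynomial expression in these correction operators, the claim follows.

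Choose $C_0\ge1$ and $L=C_0/(1-\rho)$ so that $\|\tilde\cP\|_G\le C_0$ and $\|(t+\tilde\cP)^{-1}\|_G\le L$ for all $t\ge0$. Let
\[
 \mathcal D=\big\{\zeta\in\mathbb C:\ |\zeta|<2C_0,\ \operatorname{dist}(\zeta,(-\infty,0])>1/(2L)\big\}.
\]
By Neumann series, the resolvent of $\tilde\cP$ exists outside $\mathcal D$ and has norm at most $2L$ there. The compact set $\overline{\mathcal D}$ omits zero and has connected complement. Runge's theorem, applied to $1/\zeta$, gives a polynomial $p(\zeta)=1-\zeta\tilde p(\zeta)$ with $|p|\le1/2$ on $\overline{\mathcal D}$. It depends only on $C_0$ and $L$. Cauchy's formula now gives
\[
 \|p(\tilde\cP)^n\|_G\le\pi^{-1}L\,|\partial\mathcal D|\,2^{-n}.
\]
The operator $p(\tilde\cP)^n$ is causal with central block $p(\cP)^n$, so Lemma~\ref{lem:dil} transfers this bound to $\cP$. Take $p_n=p^{\lfloor n/\deg p\rfloor}$ and $q=2^{-1/\deg p}$. Finally, $\tilde\cP^{-1}=\tilde p(\tilde\cP)\sum_{n\ge0}p(\tilde\cP)^n$ is causal with central block $\cP^{-1}$, and Lemma~\ref{lem:dil} gives~\eqref{eq:cond}.
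\end{proof}

\begin{remark}
If GMRES uses another Hilbert norm, such as the Euclidean one, the rate $q$ is unchanged and $C_*$ is multiplied by at most the ratio of the norm equivalence constants. The iteration bound grows by a multiple of the logarithm of this ratio. The Jacobian for the stage derivatives, which are the unknowns in~\cite{Kirby}, is~\eqref{eq:jac} multiplied on the right by $\Delta tA\otimes I$. The theorem applies to it in the norm $\tn{\Delta tA\,\cdot\,}$.
\end{remark}

\begin{remark}
The proof allows $\cC$ to be built from a different family of Jacobians satisfying the same assumptions, for example those of an earlier Newton step. The rotation in Lemma~\ref{lem:rot} is the same for both families, and the factor $B$ in $\cP=\cC B$ enters only through its coercivity and boundedness. Also, $D$ may be any accretive matrix. The scalar $D=1/z$, with $\re z\ge0$ and $z\ne0$, gives the corresponding GMRES bound for the complex time steps of~\cite{Kirby}, uniformly in $z$.
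\end{remark}

\subsection{Why acceleration is needed}
The preceding proof keeps the spectrum of $\cP$ away from the negative real axis, but does not place it in the right half-plane. We now show that no such improvement is possible. Stage-coupled point Jacobi for~\eqref{eq:jac} uses the matrix obtained by replacing $M$ and each $K_i$ by their diagonals.

\begin{theorem}
\label{thm:counter}
For RadauIIA with any $s\ge4$ and $\Delta t=1$, there are real symmetric positive definite $3\times3$ matrices $M,K_1,\dots,K_s$ with the following properties.
\begin{enumerate}
\item For $0<\omega<2/3$, damped point Jacobi for $M+zK_i$ has spectral radius less than one, uniformly in $i$ and in $\re z\ge0$.
\item For every $\omega>0$, damped stage-coupled point Jacobi for~\eqref{eq:jac} has spectral radius greater than one.
\end{enumerate}
\end{theorem}
\begin{proof}
The first property holds for any such matrices. An eigenvalue of the Jacobi-preconditioned matrix has the form $\zeta=(\xi+z\eta)/(\hat\xi+z\hat\eta)$, where $\xi,\eta$ are the quadratic forms of $M,K_i$ at an eigenvector and $\hat\xi,\hat\eta$ are those of their diagonals. Since $0<\xi\le3\hat\xi$ and $0<\eta\le3\hat\eta$, expansion gives $|\zeta|^2\le3\re\zeta$. Hence $|1-\omega\zeta|^2\le1-\omega(2/3-\omega)|\zeta|^2$. Moreover $|\xi+z\eta|\ge(\xi+|z|\eta)/\sqrt2$, so $|\zeta|$ is bounded below uniformly in $z$.

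For the second property, it suffices to give the preconditioned stage-coupled matrix an eigenvalue with negative real part. Put $p=s-2$ and $q=s-1$. Take $K_i=RI$ for $i\ne p,q$, divide those block rows by $R$, and let $R\to\infty$. The eigenvalues converge to $1$ and to those of the two-stage problem for the principal submatrix of $A^{-1}$ with indices $p,q$. It is therefore enough to treat that problem.

By~\eqref{eq:radau}, $(A^{-1})_{ii}=1/(2c_i)$ for $i<s$. With $\chi(t)=t\prod_l(t-c_l)$, differentiation of the Lagrange basis gives $(A^{-1})_{il}=\chi'(c_i)/(\chi'(c_l)(c_i-c_l))$ for $i\ne l$. Thus $(A^{-1})_{pq}(A^{-1})_{qp}=-(c_q-c_p)^{-2}$. Scaling rows and columns, which only multiplies $K_p$ and $K_q$ by positive numbers, turns the submatrix into
\[
 D_2=\begin{bmatrix}\sigma&1\\-1&\sigma\end{bmatrix},\qquad \sigma^2=\frac{(c_q-c_p)^2}{4c_pc_q}.
\]
We have $\sigma^2<1/8$ exactly when $c_q<2c_p$. For $s=4$ this holds because $c_2=0.409\ldots$ and $c_3=0.787\ldots$. For $s=5$, $c_p=0.583\ldots>1/2$. The node $c_{s-2}$ increases with $s$ by interlacing of the zeros of Jacobi polynomials, so $\sigma^2<1/8$ for all $s\ge4$.

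Let $\mathbf 1=(1,1,1)^T$, and let $M',K',K''$ be symmetric positive definite matrices leaving $\mathbf 1^\perp$ invariant. Take
\[
 M=\mathbf 1\mathbf 1^T+\varepsilon M',\qquad K_p=\varepsilon(1+\sigma^2)K',\qquad K_q=\varepsilon(1+\sigma^2)K''.
\]
At $\varepsilon=0$ the Jacobi matrix is $D_2\otimes I$ and the preconditioned matrix is $I\otimes\mathbf 1\mathbf 1^T$. Its eigenvalue zero is semisimple. By first-order perturbation theory~\cite[Chapter II]{Kato}, it splits into eigenvalues $\varepsilon\zeta+o(\varepsilon)$, where $\zeta$ runs over the spectrum of
\[
 H=\begin{bmatrix}M'+\sigma K'&-K''\\K'&M'+\sigma K''\end{bmatrix}\quad\text{on }\mathbb C^2\otimes\mathbf 1^\perp .
\]
In an orthonormal basis of $\mathbf 1^\perp$, consider first the semidefinite choices
\[
 M'=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad K'=\begin{bmatrix}2/\sigma&0\\0&0\end{bmatrix},\qquad K''=FK'F,\qquad F=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
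\]
The vectors $(v,iFv)$ form an invariant subspace, on which $H$ acts as
\[
 M'+(\sigma-iF)K'=\begin{bmatrix}3&1\\1-2i/\sigma&1\end{bmatrix}.
\]
This matrix has the eigenvalue $2-\sqrt{2-2i/\sigma}$. Its real part is $2-(1+\sqrt{1+\sigma^{-2}})^{1/2}$, which is negative because $\sigma^2<1/8$. The sign persists when we add a small multiple of the identity to $M'$, $K'$ and $K''$. Now choose $\varepsilon$ small and then $R$ large.
\end{proof}

Take $J=1$, $V_0=\{0\}$, the three coordinate patches in one group, $\mu=0$, and $k$ given by $K_1$. This example then satisfies (A1)--(A6) for $\omega<2/3$, and its V-cycle consists of two Jacobi steps. So Theorem~\ref{thm:main} cannot be strengthened to convergence of the stationary iteration, for any choice of $\omega_0$. The example is algebraic, and we do not claim that it comes from a particular mesh.

\section{Applications}
\label{sec:apps}
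Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. Let $\cT_0,\cT_1,\dots$ be nested, shape-regular, conforming simplicial meshes obtained by uniform refinement, with cell diameters comparable to $2^{-\ell}$. We take $V_\ell$ to be a Lagrange, first-kind N\'ed\'elec, or Raviart-Thomas space of fixed degree on $\cT_\ell$, and $\dd$ to be the gradient, curl, or divergence, respectively. In this section unlabeled norms and inner products are those of $L^2(\Omega)$. Put
\[
 \Lambda v=(v,\dd v),\qquad m(u,v)=(u,v),\qquad k(u,v)=(\Lambda u,\Lambda v).
\]
The patches on level $\ell$ consist of the functions in $V_\ell$ supported in the star of one vertex. Each is listed $\nu\ge1$ times, where $\nu$ is the number of smoothing steps. We assume that
\begin{equation}
\label{eq:coef}
 j_i(u,v)=(\mathsf A_i\Lambda u,\Lambda v),\qquad \|\mathsf A_i\|_{L^\infty}\le\beta_0,\qquad \re j_i(v,v)+\mu\|v\|^2\ge\alpha\|v\|_k^2 .
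\end{equation}
The matrix fields $\mathsf A_i$ need only be measurable. They may be nonsymmetric and otherwise unrelated to each other. Assumptions (A2) and (A3) are immediate. Constants may now depend on $\Omega$, the coarse mesh and shape regularity, the degree, $\nu$, $\alpha$, $\beta_0$ and $\mu$.

\subsection{Interaction between levels}
Let $\theta=2^{-1/2}$, and let $\EE_n$ denote averaging over the cells of $\cT_n$.

\begin{lemma}
\label{lem:moment}
Let $0\le\ell\le\ell'$, with $\ell'\ge1$, and let $\psi$ be piecewise polynomial of bounded degree on $\cT_\ell$. For every family $y$,
\begin{align}
 |(y_{\ell'},\psi)|&\le C\theta^{\ell'-\ell}\|\psi\|\big([y]_{m,\ell'}+2^{-\ell}[y]_{k,\ell'}\big),\label{eq:mom1}\\
 \|\EE_\ell\Lambda y_{\ell'}\|&\le C\theta^{\ell'-\ell}[y]_{k,\ell'}.\label{eq:mom2}
\end{align}
In particular, {\rm(A5)} holds with $h_\ell$ a fixed multiple of $2^{-\ell}$.
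\end{lemma}
\begin{proof}
Fix a cell $\tau\in\cT_\ell$. On it, $|\psi|+2^{-\ell}|\nabla\psi|\le C|\tau|^{-1/2}\|\psi\|_\tau$. The closed stars of level $\ell'$ that meet $\partial\tau$ intersect $\tau$ in sets of total measure at most $C2^{\ell-\ell'}|\tau|$. By Cauchy-Schwarz, their contribution to $(y_{\ell'},\psi)_\tau$ is at most
\[
 C\theta^{\ell'-\ell}\|\psi\|_\tau\Big(\sum_{\ell(\gamma)=\ell'}\|y_\gamma\|_\tau^2\Big)^{1/2}.
\]
The same estimate holds with $\dd y$ in place of $y$.

Any other star meeting $\tau$ lies in its interior. For such a star $\Omega_\gamma$, integration by parts gives $\int\dd y_\gamma=0$. Moreover, every constant field is the formal adjoint of $\dd$ applied to an affine field vanishing at the vertex. A second integration by parts therefore gives $|\int y_\gamma|\le C2^{-\ell'}|\Omega_\gamma|^{1/2}\|\dd y_\gamma\|$. Splitting $\psi$ into its value at the vertex and a remainder, we find
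\[
 |(y_\gamma,\psi)|\le C2^{\ell-\ell'}\big(|\Omega_\gamma|/|\tau|\big)^{1/2}\|\psi\|_\tau\big(\|y_\gamma\|+2^{-\ell}\|\dd y_\gamma\|\big).
\]
Summing over stars and cells proves~\eqref{eq:mom1}. For piecewise constant $\psi$ the interior stars contribute nothing to $(\dd y_{\ell'},\psi)$, and~\eqref{eq:mom2} follows by duality. For (A5), use $\psi=x_\ell$ and the usual inverse inequality.
\end{proof}

For rough coefficients the individual terms in (A4) need not decay. Their sum, however, is a paraproduct, and the classical estimate for martingale paraproducts applies (compare~\cite{BB}). We use Davis's inequality~\cite{Davis}: the $L^1$ norm of the maximal function of a martingale is at most an absolute constant times the $L^1$ norm of its square function.

\begin{lemma}
\label{lem:para}
Under~\eqref{eq:coef}, assumption {\rm(A4)} holds with $\Gamma$ independent of $J$ and $s$.
\end{lemma}
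\begin{proof}
Put $X_\ell=\Lambda x_\ell$ and $Y_\ell=\overline{\Lambda y_\ell}$, with sums $X$ and $Y$. Since the coefficients are bounded, it suffices to show that
\begin{equation}
\label{eq:para}
 \Big\|\sum_{\ell<\ell'}X_\ell\otimes Y_{\ell'}\Big\|_{L^1}\le C[x]_k[y]_k .
\end{equation}
Let $\Delta_n=\EE_n-\EE_{n-1}$ for $n\ge0$, with $\EE_{-1}=0$. Then
\begin{equation}
\label{eq:decay}
 \|\Delta_nX_\ell\|\le C\theta^{|n-\ell|}[x]_{k,\ell},
\end{equation}
and likewise for $Y$. For $n\le\ell$ this follows from~\eqref{eq:mom2}. For $n>\ell$ it follows from the Poincar\'e and inverse inequalities, because $X_\ell$ is piecewise polynomial on $\cT_\ell$. Orthogonality of the $\Delta_n$ gives $\|X\|\le C[x]_k$ and $\|Y\|\le C[y]_k$.

Expand the sum in~\eqref{eq:para} into the terms $\Delta_nX_\ell\otimes\Delta_{n'}Y_{\ell'}$, and replace the condition $\ell<\ell'$ by $n<n'$. The two conditions can disagree only if $|\ell-\ell'|\le|n-\ell|+|n'-\ell'|$. By~\eqref{eq:decay}, the change has $L^1$ norm at most
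\[
 C\sum_{p,p'\in\mathbb Z}\theta^{|p|+|p'|}\sum_{|\ell-\ell'|\le|p|+|p'|}[x]_{k,\ell}[y]_{k,\ell'}\le C[x]_k[y]_k .
\]
The new sum is $\sum_n\EE_{n-1}X\otimes\Delta_nY$, whose partial sums form a martingale. Its square function is at most $(\sup_n|\EE_nX|)(\sum_n|\Delta_nY|^2)^{1/2}$. Davis's inequality, applied componentwise, and Doob's $L^2$ maximal inequality bound its $L^1$ norm by $C\|X\|\|Y\|$.
\end{proof}

\subsection{Nonlinear heat equation}
Consider an equation or system
\[
 u_t-\nabla\cdot\mathbf a(t,x,u,\nabla u)+\mathbf b(t,x,u,\nabla u)=0 .
\]
Suppose that $\mathbf a$ and $\mathbf b$ have bounded continuous derivatives in $(u,\nabla u)$, and that the derivative of $\mathbf a$ in $\nabla u$ has uniformly positive definite symmetric part. Young's inequality then gives~\eqref{eq:coef} at every Newton iterate, with constants independent of the iterate.

\begin{theorem}
\label{thm:heat}
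Let $V_\ell$ be Lagrange spaces, with homogeneous Dirichlet conditions on $\partial\Omega$ or with no essential conditions. Assume~\eqref{eq:coef} and one of the cases of Proposition~\ref{prop:rk}, and group the patches on each level in any way. There is $\omega_0>0$ such that, for each fixed $0<\omega\le\omega_0$, estimate~\eqref{eq:gmres} holds. The constants $\omega_0$, $C_*$ and $q<1$ are independent of $J$, $\Delta t$ and $s$, and depend on the $\mathsf A_i$ only through the constants in~\eqref{eq:coef}.
\end{theorem}
\begin{proof}
Only (A6) remains to be checked. We do so by a standard multilevel decomposition. The $L^2$ projections $Q_\ell$ onto $V_\ell$ satisfy~\cite{BY,Oswald}
\begin{equation}
\label{eq:oswald}
 \sum_{\ell=1}^J4^\ell\|(Q_\ell-Q_{\ell-1})v\|^2\le C\|v\|_k^2,\qquad v\in V .
\end{equation}
Fix $\lambda\ge0$ and write $G=G_\lambda$. Let $\ell_*$ be the least level with $4^{\ell_*}\ge\lambda$, or $J$ if there is none. Put $v_\ell=0$ for $\ell<\ell_*$, $v_{\ell_*}=Q_{\ell_*}v$, and $v_\ell=(Q_\ell-Q_{\ell-1})v$ for $\ell>\ell_*$. For $\ell\ge1$, distribute the nodal expansion of $v_\ell$ among the patches. This gives a family $z$ with $z_\ell=v_\ell$ and $[z]_{G,\ell}^2\le C(\lambda+4^\ell)\|v_\ell\|^2$. We have $\lambda\le4^\ell$ for $\ell>\ell_*$, and $4^{\ell_*}\le4\lambda$ if $\ell_*\ge1$. Thus~\eqref{eq:oswald} gives
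\[
 v=v_0+\Sigma z,\qquad \|v_0\|_G+[z]_G\le C\|v\|_G .
\]

Let $(y,y_0)=\Phi f$ be the corrections of the single-stage cycle. By~\eqref{eq:pre} and~\eqref{eq:coarse},
\[
 f(v)=G(y_0,v_0)+\omega^{-1}\hat G(y,z)+\big\{G(\Sigma y,v_0)+G^\prec(y,z)\big\}.
\]
Within the braces, the $k$ terms and the mass terms on a common level are at most $C[y]_G\|v\|_G$, by (A3) and (A4). What remains is $\sum_{\ell_*\le\ell<\ell'}\lambda(y_{\ell'},v_\ell)$. In each of these terms $\ell_*<J$, so $\lambda\le4^\ell$, and~\eqref{eq:mom1} gives
\[
 \lambda|(y_{\ell'},v_\ell)|\le C\theta^{\ell'-\ell}[y]_{G,\ell'}\,\lambda^{1/2}\|v_\ell\| .
\]
Since $\sum_\ell\|v_\ell\|^2=\|v\|^2$, this sum is also at most $C[y]_G\|v\|_G$. Hence $\|f\|_*\le C\omega^{-1/2}\|\Phi f\|_\omega$. By~\eqref{eq:energy}, the lower bound in~\eqref{eq:single} holds with $1-\rho=\omega/C$, uniformly in $\lambda$ and $J$. Theorem~\ref{thm:main} now applies.
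\end{proof}

\subsection{Nonlinear eddy currents}
Next consider
\[
 u_t+\nabla\times\mathbf H(t,x,\nabla\times u)=f
\]
with natural boundary conditions. Suppose that the derivative of $\mathbf H$ in its last argument is continuous, bounded, and has uniformly positive definite symmetric part. Then~\eqref{eq:coef} holds at every Newton iterate for any fixed $\mu>0$. In particular, the restriction on $\mu\Delta t$ can be met on any bounded range of time steps.

For (A6) we use the theorem of Arnold, Falk and Winther~\cite[Sections 3 and 4]{AFW}. Let $\Omega\subset\mathbb R^3$ be convex, and take N\'ed\'elec or Raviart-Thomas spaces without essential boundary conditions. Consider the V-cycle for $\lambda_1(u,v)+\lambda_2(\dd u,\dd v)$ with the additive vertex patch smoother, scaled by a fixed factor no larger than the reciprocal of the overlap constant. Its energy norm contraction number is bounded below one, uniformly in $\lambda_1,\lambda_2>0$ and in the number of levels. Combining this with Lemmas~\ref{lem:moment} and~\ref{lem:para} and Theorem~\ref{thm:main} gives our last result.

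\begin{theorem}
\label{thm:eddy}
Let $\Omega\subset\mathbb R^3$ be convex, let $V_\ell$ be first-kind N\'ed\'elec or Raviart-Thomas spaces without essential boundary conditions, and use additive vertex patch smoothing. Assume~\eqref{eq:coef} and one of the cases of Proposition~\ref{prop:rk}. Then the conclusion of Theorem~\ref{thm:heat} holds.
\end{theorem}

Convexity enters only through the constant-coefficient, single-stage result. No regularity is asked of the Jacobians.

\section{Conclusions}
\label{sec:conc}
For uniformly parabolic problems and diagonally stable tableaux, and under the hypotheses of Section~\ref{sec:cycle} on the hierarchy, uniform multigrid convergence for backward Euler implies uniform GMRES convergence for the damped monolithic V-cycle. Neither a Kronecker structure nor the eigenvectors of the Butcher matrix are needed, and the bounds do not deteriorate with the number of stages. When the Jacobian varies between stages, the stationary iteration can fail even though every frozen single-stage iteration converges.

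Several questions remain. Our damping threshold is independent of the discretization parameters but is not sharp, and the use of Runge's theorem gives no practical value for $q$. The theorem does not cover undamped, Chebyshev, or Krylov smoothing. Its constants depend on $\beta/\alpha$, so it gives no robustness for degenerate diffusion or dominant convection. It concerns the linear systems in Newton's method and says nothing about convergence of the outer iteration. Finally, saddle point Jacobians with Vanka smoothing, as in~\cite{AMF,AK}, violate (A2), and treating them will require a replacement for the coercivity used in Section~\ref{sec:normal}.

\end{document}
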